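# QUADRATIC HILL-CLIMBING ON A GAUSSIAN HILL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much any tuning of the hill-climbing method of Goldfeld, Quandt and Trotter can achieve on a Gaussian likelihood $\exp(-\tfrac12x'Ax)$. Suppose that the starting point is within Mahalanobis distance $D\ge2$ of the maximum and that $A$ has condition number at most $\kappa$, where $\kappa\ge D^3$. In the worst case over such problems in all dimensions, the number of steps needed to reach the region of concavity has order $\min(D\sqrt{\ln\kappa},\,D^2)$ when the radii are chosen optimally, with full knowledge of the function. The lower bound also allows stretched steps and arbitrary combinations of earlier directions. For this wider class the number is asymptotic to $\tfrac12D\sqrt{\ln\kappa}$ when $\ln D\ll\ln\kappa\ll D^2$, and is exactly $\lceil D^2\rceil-1$ when $\kappa$ is large enough.

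## 1. Introduction

A likelihood function and its logarithm have the same maximum, but an iterative method may treat them very differently. The logarithm is often concave, whereas the likelihood itself is typically concave only near its peak. It is natural to ask whether this matters to a method that does not require concavity.

Goldfeld, Quandt and Trotter [5] proposed such a method, an ancestor of modern trust-region algorithms. It maximizes the quadratic approximation to the function on a ball, adjusts the size of the ball as it goes, and stretches successful steps. Two of their test functions contain a spherical Gaussian factor, and the method reaches the top in a few steps from far out in the tails.

We study what happens when the Gaussian has elongated contours. Let

$$H(x)=\exp(-\tfrac12x'Ax),\tag{1-1}$$

with $A$ symmetric and positive definite. The Hessian is negative semidefinite exactly on the ellipsoid $x'Ax\le1$, which we call the *cap*. The *distance* of a starting point $x^0$ is $(x^{0\prime}Ax^0)^{1/2}$. Its square is twice the amount by which $\ln H(x^0)$ falls short of the maximum.

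One Newton step maximizes $\ln H$. On $H$ itself, with distance at most $D\ge2$ and a bound $\kappa\ge D^3$ on the condition number, we show that hill-climbing can require of order $\min(D\sqrt{\ln\kappa},D^2)$ steps merely to reach the cap. For each $D$ and $\kappa$, a single function in sufficiently many variables defeats every choice of radii, stretches and momentum. We also prove matching upper bounds. Their parameters are chosen with knowledge of $A$, so they establish sharpness and are not offered as practical algorithms.

Section 2 defines the methods and discusses earlier work. Section 3 proves the lower bounds and Section 4 the upper bounds, which are combined in Theorem 5. Section 5 gives some consequences, including one for linear regression. The Appendix proves an inequality for rational functions.

## 2. Alternative Ways of Climbing

As in [5], let $F_x$ and $S_x$ be the gradient and Hessian at $x$, and let $\lambda_1$ be the largest eigenvalue of $S_x$.

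**Plain Climbing.** A *plain step* is

$$x^+=x+(\alpha I-S_x)^{-1}F_x,\qquad\alpha>\max(\lambda_1,0).\tag{2-1}$$

By the theorem of [5], it maximizes the quadratic approximation on a ball about $x$. A *plain climb* is a sequence of plain steps, each of which increases $H$. The rule in [5] is $\alpha=\lambda_1+R\|F_x\|$ with $R$ adapted; we allow any $\alpha$ in (2-1).

**Climbing with Memory.** Call a direction *admissible at $x$* if it is a multiple of one of the following:

- $(\alpha I-S_x)^{-1}F_x$ for some $\alpha>\lambda_1$;
- the gradient $F_x$;
- an eigenvector of $S_x$ belonging to $\lambda_1$.

A *climb with memory* begins with $X_0=\{x^0\}$. At step $j=0,1,\dots$ it selects any *evaluation point* in $X_j$ and any direction $d^j$ admissible there, and sets

$$X_{j+1}=x^0+\operatorname{span}(d^0,\dots,d^j).\tag{2-2}$$

It reaches the cap in $k$ steps if $X_k$ meets the cap. Rejected trials and searches within $X_j$ cost nothing.

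This class includes plain climbs and the whole algorithm of [5], with its stretches and eigenvector steps. It also includes trust-region methods with exact subproblem solutions [9], cubic regularization [11], steepest ascent, conjugate gradients, and any of these with momentum.

**Definition.** For a given function (1-1) and starting point, consider the least number of steps in which a climb with memory can reach the cap. Let $N(D,\kappa)$ be the largest value of this number over all dimensions, all $A$ of condition number at most $\kappa$, and all starting points of distance at most $D$. Define $N_{\rm plain}(D,\kappa)$ in the same way for plain climbs. Clearly $N\le N_{\rm plain}$.

**Newton's Method.** Outside the cap, the Newton step for (1-1) is $x/(x'Ax-1)$, which points directly away from the maximum.¹ A search backwards along it would solve the problem at once. The cost measured below is therefore the cost of insisting that $S_x-\alpha I$ be negative semidefinite, as it must be for a maximum on a ball.

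**Earlier Lower Bounds.** The closest work is that of Cartis, Gould and Toint [4]. They construct slowly converging examples for a class of second-order methods that includes a variant of [5], by interpolating a function to suit the method. The bounds of Carmon, Duchi, Hinder and Sidford [3] apply to all methods, but work by hiding information. That cannot be done here, since $H$, $F$ and $S$ at one point determine $A$ and the maximum. Jarre [7] obtains a geometric obstruction from a winding valley, whereas (1-1) increases along the whole segment from any point to its maximum. Carmon and Duchi [2] bound the work within a single step. We know of no earlier bound on the number of optimally chosen steps for a Gaussian.

Our proof adapts the use of polynomials and spectral measures in lower bounds for linear equations, as in Nemirovsky [10]. Here the polynomials become rational functions, and the position of each new pole is restricted by the progress made with the earlier ones.

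---
¹ It is known that a monotone transformation of the objective only rescales the Newton step, possibly by a negative factor. See, for example, [12].

---

## 3. Restricted Ascent of a Gaussian Function

Take coordinates in which $A=\operatorname{diag}(a_i)$ and put $y=A^{1/2}x$, so that the cap is $\|y\|\le1$. For $p\ge0$ define

$$\delta_x(p)=\sum_i y_i^2\,\frac{p^2a_i}{1+p^2a_i}.\tag{3-1}$$

For $x\ne0$, this increases strictly from $0$ toward $\|y\|^2$. In particular, if $\delta_x(p)>1$ for some $p$, then $x$ is outside the cap.

**Lemma 1.** Let $x$ be outside the cap. The admissible directions at $x$ are the multiples of

$$(I+p^2A)^{-1}Ax,\qquad p\ge0,\quad\delta_x(p)\le1.\tag{3-2}$$

The plain steps correspond to $0<\delta=\delta_x(p)<1$, and multiply $y_i$ by

$$1-\frac1{1-\delta}\,\frac{p^2a_i}{1+p^2a_i}=\frac{1-ta_i}{1+p^2a_i},\qquad t=\frac{p^2\delta}{1-\delta}.\tag{3-3}$$

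**Proof.** With $g=Ax$ we have $F_x=-H(x)g$ and $S_x=H(x)(gg'-A)$. For $p>0$ put $\alpha=H(x)/p^2$ and $B=A+p^{-2}I$. Then

$$\alpha I-S_x=H(x)(B-gg'),\qquad g'B^{-1}g=\delta_x(p).$$

The matrix $B-gg'$ is positive definite exactly when $\delta_x(p)<1$. At the unique $p$ with $\delta_x(p)=1$, it is semidefinite with kernel spanned by $B^{-1}g$. That value of $p$ therefore gives $\alpha=\lambda_1>0$ and the eigenvector.

For smaller positive $p$, the identity $(B-gg')B^{-1}g=(1-\delta)g$ gives

$$(\alpha I-S_x)^{-1}F_x=-B^{-1}g/(1-\delta).$$

This yields (3-2) and (3-3). The gradient is the case $p=0$. ∎

Write $p_j$ for the parameter of the direction $d^j$.

**Lemma 2.** If $X_0,\dots,X_{j-1}$ miss the cap, every point of $X_j$ has the form $r(A)x^0$, where

$$r(a)=\frac{U(a)}{\prod_{i<j}(1+p_i^2a)},\qquad\deg U\le j,\quad U(0)=1.\tag{3-4}$$

**Proof.** This is clear for $j=0$. At a point $r(A)x^0$, the new direction is represented by $a\,r(a)/(1+p_j^2a)$. Its numerator has degree at most $j+1$ and vanishes at $0$. Adding a multiple of it to any function (3-4) gives a function of the same form with $j+1$ in place of $j$. ∎

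By Lemma 1, a large $p_j$ can be used only after $r$ has been made small on most of the spectrum. The next lemma says that making $r$ small requires large earlier parameters.

**Definition.** A pair $(\varepsilon,\gamma)$, with $0<\varepsilon\le\frac13$ and $0<\gamma<1$, is *valid* if the following holds. Whenever

$$\rho(\xi)=\frac{V(\xi)}{\prod_{i=1}^m(1+q_i^2\xi)},\qquad\deg V<m,\quad V(0)=1,\tag{3-5}$$

with $V$ real, $0<q_i\le\varepsilon P$ and $\sum q_i\le P$, one has

$$\int_{\varepsilon^2/P^2}^\infty\rho(\xi)^2\,d\xi\ge\frac{\gamma^2}{P^2}.\tag{3-6}$$

**Lemma 3.** The pair $(\frac13,\frac12)$ is valid. Moreover, every $\gamma\in(0,1)$ belongs to some valid pair.

The proof is in the Appendix.

**Theorem 1.** Let $(\varepsilon,\gamma)$ be valid and let $D,\kappa>1$. Suppose that

$$\theta=\frac{\sqrt{\ln\kappa}}{\gamma^3D}\le\varepsilon,\qquad k=\left\lfloor\frac{\ln\big(\varepsilon\theta\sqrt{(1-\gamma)(\kappa-1)}\big)}{-\ln(1-\theta)}\right\rfloor\ge1.\tag{3-7}$$

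Then $N(D,\kappa)\ge k$. An example exists in $k\lceil2k\ln\kappa/\ln(1/\gamma)\rceil$ variables.

**Proof.** *The example.* Put $K=\kappa-1$ and $E=D^2/\ln\kappa$. The measure $E\,da/a$ on $[K/\kappa,K]$ has mass $D^2$. Cut this interval into $\lceil2k\ln\kappa/\ln(1/\gamma)\rceil$ pieces, each with ratio of endpoints at most $\gamma^{-1/(2k)}$. On each piece take the $k$-point Gauss quadrature rule for the measure.

Let the $a_i$ be all the nodes, and let the $(y_i^0)^2$ be their weights. The distance is then $D$, and the condition number is at most $\kappa$.

*An estimate for $\delta$.* Let $x=r(A)x^0$, with $r$ as in (3-4) and $j<k$. The function $r(a)^2p^2a/(1+p^2a)$ has a nonnegative numerator of degree at most $2k-1$, which the quadrature integrates exactly. Its denominator varies by a factor of at most $1/\gamma$ on each piece. Hence

$$\delta_x(p)\ge\gamma Ep^2\int_{K/\kappa}^K\frac{r(a)^2}{1+p^2a}\,da.$$

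Substitute $a=\xi/(1+\xi/K)$, and define positive $q,q_i$ by $q^2=p^2+1/K$ and $q_i^2=p_i^2+1/K$. The integral becomes

$$\int_1^\infty\frac{r(a(\xi))^2}{(1+q^2\xi)(1+\xi/K)}\,d\xi.$$

The function $\rho(\xi)=r(a(\xi))/(1+q^2\xi)$ has the form (3-5), with parameters $q_0,\dots,q_{j-1},q$. Since $1/K\le q^2$,

$$\delta_x(p)\ge\gamma Ep^2\int_1^\infty\rho(\xi)^2\,d\xi.\tag{3-8}$$

*The induction.* Set

$$P_j=\frac{(1-\theta)^{-j}}{\theta\sqrt{(1-\gamma)K}}.$$

Then $P_{j+1}-P_j=\theta P_{j+1}$, and $P_k\le\varepsilon$ by (3-7). We claim that for every climb and every $j<k$, the set $X_j$ misses the cap and $q_j\le\theta P_{j+1}$.

Assume the claim for smaller indices. Take $q=\theta P_{j+1}$. Since $q^2\ge1/((1-\gamma)K)$, the corresponding $p$ satisfies $p^2=q^2-1/K\ge\gamma q^2$.

The numbers $q_0,\dots,q_{j-1},q$ have sum at most $P_{j+1}$, and each is at most $\varepsilon P_{j+1}$. Also $\varepsilon^2/P_{j+1}^2\ge1$. Thus (3-6) and (3-8) give, for every $x\in X_j$,

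$$\delta_x(p)\ge\gamma E\cdot\gamma q^2\cdot\frac{\gamma^2}{P_{j+1}^2}=\gamma^4E\theta^2=\gamma^{-2}>1.$$

So $X_j$ misses the cap. Lemma 1 now forces $p_j<p$, and therefore $q_j<q$. ∎

When the eigenvalues are very widely separated, there is a simpler example with an exact count.

**Theorem 2.** Given $n\ge1$ and $\eta>0$, let $a_i=M^{-i}$ for $1\le i\le n$, with $M$ sufficiently large. If $(y_i^0)^2\ge1+\eta$ for all $i$, every climb with memory needs at least $n$ steps to reach the cap.

**Proof.** Choose $C$ so large that $\sigma^2=(1+C)/((1+\eta)C)$ is less than $1$. We show inductively, for $j<n$, that $X_j$ misses the cap and $p_j^2\le C/a_{j+1}$. As before, it suffices to prove that $\delta_x(p)>1$ on $X_j$ when $p^2=C/a_{j+1}$.

Suppose that this fails at $x=r(A)x^0$. Then (3-1) gives $|r(a_l)|\le\sigma$ for all $l\le j+1$. Interpolating $U$ at $0,a_1,\dots,a_j$, we have

$$U(a)=\prod_{i=1}^j\Big(1-\frac a{a_i}\Big)+\sum_{l=1}^jU(a_l)\frac a{a_l}\prod_{\substack{i\le j\\i\ne l}}\frac{1-a/a_i}{1-a_l/a_i}.$$

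By the induction hypothesis, $|U(a_l)|\le\prod_{i\le j}(1+Ca_l/a_i)$. Also $(1+Cu)/|1-u|\le2+2C$ when $0<u\le\frac12$ or $u\ge2$. For $M\ge2$, each term of the sum at $a=a_{j+1}$ is therefore at most $(2+2C)^n/M$ in absolute value.

At that point the first product and the denominator of $r$ are both $1+O(1/M)$. Hence $r(a_{j+1})=1+O(1/M)$, with a constant depending only on $n$ and $\eta$. For large $M$ this contradicts $|r(a_{j+1})|\le\sigma$. ∎

The conjugate gradient method with exact line searches maximizes any function (1-1) in $n$ steps. In this example, then, the admissible directions that use second derivatives do not save a single step.

## 4. Attainment of the Bounds

Let $D>1$. By rescaling $x$ we may assume that $1\le a_i\le\kappa$. We work with the vectors $y$, for which the directions (3-2) have the same form.

### (a) Climbs with memory

The construction is a form of accelerated proximal iteration.²

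**Theorem 3.** $N(D,\kappa)\le\min\big(\lceil D^2\rceil-1,\ 2+\tfrac12D\sqrt{\ln(\kappa D^4)}\big)$.

**Proof.** At a point outside the cap, choose $p$ with $\delta(p)=1$ and put $b_i=p^2a_i/(1+p^2a_i)$. Replacing each $y_i$ by $(1-b_i)y_i$ is a move in an admissible direction. It reduces $\|y\|^2$ by $\sum y_i^2b_i(2-b_i)\ge1$, which gives the first bound.

For the second, maintain two points $v,z$ in the current affine space and a number $P$. Initially $v=z=y^0$ and $P=0$. Stop when $v$ or $z$ is in the cap. Otherwise consider

$$w=\frac{Pv+pz}{P+p},\qquad p>0.$$

The continuous function $p\mapsto\delta_w(p)$ tends to $0$ as $p\to0$ and to $\|z\|^2>1$ as $p\to\infty$. Choose $p$ so that it equals $1$. Then $\|w\|>1$. Put

$$m=(I+p^2A)^{-1}w,\qquad d=w-m=p^2Am.$$

The direction $d$ is admissible at $w$, and $d'w=1$. With $c=(2P+p)/p$, set

$$z^+=z-cd,\qquad P^+=P+p,\qquad P^+v^+=cp\,m-Pv.\tag{4-1}$$

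Both new points lie in the new affine space, because $cp-P=P^+$.

Let $\Phi=\|z\|^2+P^2v'Av$. Using $pz=(P+p)w-Pv$, we find

$$\|z\|^2-\|z^+\|^2=c(c+1)\,d'w-2cpP\,m'Av-c^2d'd,$$

$$P^2v'Av-(P^+)^2v^{+\prime}Av^+=2cpP\,m'Av-c^2d'm.$$

Adding these and using $d+m=w$ gives

$$\Phi-\Phi^+=c\,d'w=\frac{P^++P}{P^+-P}.\tag{4-2}$$

Suppose that the process has not stopped after $k\ge1$ steps, and let $P_j$ be the value of $P$ after $j$ steps. Then $P_k^2\le\Phi\le D^2$, since $v'Av\ge\|v\|^2>1$. At the first step, $1=\delta\le P_1^2\kappa D^2$. The numbers $u_j=\ln(P_{j+1}/P_j)$, $1\le j<k$, therefore have sum at most $\frac12\ln(\kappa D^4)$.

The right side of (4-2) is $\coth(u_j/2)\ge2/u_j$, so $\sum1/u_j\le D^2/2$. By the Cauchy–Schwarz inequality,

$$(k-1)^2\le\tfrac14D^2\ln(\kappa D^4).\qquad∎$$

---
² Compare Güler [6]. The implicit choice of $p$ follows an idea of Monteiro and Svaiter [8], and $\Phi$ is a discrete version of the energy used by Su, Boyd and Candès [14].

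---

### (b) Plain climbs

Here we use Chebyshev step lengths.³ Two difficulties arise: the numerator and denominator in (3-3) cannot be chosen independently, and every step must increase $H$. The next lemma deals with both.

**Lemma 4.** Let $x$ be outside the cap, and suppose that $s>0$ and $\delta_x(\sqrt s)\le\frac14$. Put $b_i=sa_i/(1+sa_i)$ and let $\ell$ be a positive odd integer. There is a plain climb of at most $\ell$ steps that either enters the cap or ends at a point $\tilde x$ with $|\tilde y_i|\le|y_i|$ for all $i$ and

$$\delta_{\tilde x}(\sqrt s)\le\sum_iy_i^2\min(b_i,\ell^{-2}).\tag{4-3}$$

**Proof.** *The polynomial.* Write $\ell=2m+1$. Define the polynomial $C$ of degree $m$ by $C(\sin^2\phi)=\sin(\ell\phi)/(\ell\sin\phi)$. Its roots lie in $(0,1)$, and on $[0,1]$ it satisfies $|C(u)|\le1$ and $\sqrt u\,|C(u)|\le1/\ell$. For $u=\cosh^2\phi\in[1,\frac43]$,

$$\sqrt u\,|C(u)|=\cosh(\ell\phi)/\ell\le3^{\ell/2}/\ell.$$

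Consequently $Z(b)=C(4b/3)(1-4b/3)^{m+1}$ satisfies

$$Z(0)=1,\qquad|Z(b)|\le1,\qquad bZ(b)^2\le\ell^{-2}\qquad(0\le b\le1).\tag{4-4}$$

List its roots as $\frac34\ge\beta_1\ge\dots\ge\beta_\ell>0$, and put $Z_j(b)=\prod_{l\le j}(1-b/\beta_l)$. Then $|Z_j|\le1$ on $[0,1]$. Indeed, if $b\le2\beta_j$, every factor of $Z_j$ has modulus at most $1$. If $b>2\beta_j$, every omitted factor has modulus at least $1$, so $|Z_j|\le|Z|$.

*The steps.* At step $j$ put $t=s(1-\beta_j)/\beta_j\ge s/3$. Provided $\delta(\sqrt s)\le\frac14$ at the current point, the increasing function $p^2\delta(p)/(1-\delta(p))$ is at most $s/3$ at $p=\sqrt s$. It tends to infinity as $\delta(p)\to1$, so it equals $t$ at some $p\ge\sqrt s$. By (3-3), the corresponding plain step multiplies $y_i$ by a number of modulus at most

$$\frac{|1-ta_i|}{1+sa_i}=\Big|1-\frac{b_i}{\beta_j}\Big|.$$

After $j$ steps the coordinates are thus bounded by $|Z_j(b_i)y_i|\le|y_i|$, and the proviso continues to hold. If all $\ell$ steps are taken, (4-3) follows from (4-4).

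*Stopping early.* If step $j+1$ would fail to increase $H$, stop before taking it, at the point $\tilde y$. Put $\beta=\beta_{j+1}$. The failure implies $\sum\tilde y_i^2(1-b_i/\beta)^2\ge\sum\tilde y_i^2$. Equivalently, the mean of the $b_i$ with weights $\tilde y_i^2b_i$ is at least $2\beta$.

The function $\psi(b)=\max(b/\beta-1,0)^{2(\ell-j)}$ is convex and nondecreasing, with $\psi(2\beta)=1$. It is bounded above by the square of the polynomial $Z/Z_j$. Jensen's inequality gives

$$\sum\tilde y_i^2b_i\le\sum\tilde y_i^2b_i\psi(b_i)\le\sum y_i^2b_iZ(b_i)^2,$$

and (4-3) again follows. ∎

---
³ Such step lengths go back to Young [15]. The effect of their ordering on intermediate iterates is studied in [1].

---

**Theorem 4.** With $J=\log_2(3\kappa D^2)$,

$$N_{\rm plain}(D,\kappa)\le\min\big(4D^2,\ 3J+16D\sqrt J\big).$$

**Proof.** The plain step with $\delta(p)=\frac13$ multiplies $y_i$ by $1-\frac32b_i$, where $b_i=p^2a_i/(1+p^2a_i)$. It reduces $\|y\|^2$ by at least $\frac34\sum y_i^2b_i=\frac14$. This gives the first bound.

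For the second, proceed in stages, stopping on entry to the cap. Begin with $s=1/(4\kappa D^2)$, so that $\delta(\sqrt s)\le\frac14$. Define

$$W(u)=\sum_{a_i<u}a_i(y_i^0)^2.$$

In each stage apply Lemma 4 with the least odd $\ell\ge3$ such that

$$s\,W\big(8/(s\ell^2)\big)\le\tfrac1{16}.\tag{4-5}$$

In (4-3), the terms with $b_i\ge4/\ell^2$ contribute at most $\frac14\delta(\sqrt s)\le\frac1{16}$. The other terms have $b_i\le sa_i<8/\ell^2$, and by (4-5) they also contribute at most $\frac1{16}$. So the stage ends with $\delta(\sqrt s)\le\frac18$. Hence $\delta(\sqrt{2s})\le\frac14$, and the next stage begins with $s$ doubled.

Once $s\ge\frac13$, all $b_i\ge\frac14$, and $\delta(\sqrt s)\le\frac14$ implies that the point is in the cap. There are therefore at most $J$ stages.

To add their lengths, lay intervals of length $a_i(y_i^0)^2$ end to end from $0$, in order of increasing $a_i$. Let $f$ equal $1/a_i$ on the $i$th interval and $0$ beyond the last. Then $\int f\le D^2$.

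If a stage has $\ell>3$, then (4-5) fails for $\ell-2$. It follows that $f\ge s(\ell-2)^2/8$ on $(0,1/(16s))$, and so

$$\int_{1/(32s)}^{1/(16s)}f\ge\frac{(\ell-2)^2}{256}.$$

These ranges of integration are disjoint for different stages. Thus $\sum_{\ell>3}(\ell-2)^2\le256D^2$, and the Cauchy–Schwarz inequality gives $\sum\ell\le3J+16D\sqrt J$. ∎

### (c) The bounds combined

**Theorem 5.**

(i) There are absolute constants $c_1,c_2>0$ such that, for $D\ge2$ and $\kappa\ge D^3$,

$$c_1\min(D\sqrt{\ln\kappa},D^2)\le N(D,\kappa)\le N_{\rm plain}(D,\kappa)\le c_2\min(D\sqrt{\ln\kappa},D^2).$$

(ii) If $D\to\infty$, $\ln\kappa/\ln D\to\infty$ and $\ln\kappa/D^2\to0$, then

$$N(D,\kappa)=\big(\tfrac12+o(1)\big)D\sqrt{\ln\kappa}.$$

(iii) For every $D>1$ and all sufficiently large $\kappa$, $N(D,\kappa)=\lceil D^2\rceil-1$.

**Proof.** (i) Considering separately $J\le D^2$ and $J>D^2$, Theorem 4 gives $N_{\rm plain}\le\min(4D^2,19D\sqrt J)$. Since $J=O(\ln\kappa)$, this is the upper bound.

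For the lower bound, note that $N\ge1$. If $\ln\kappa\le D^2/576$, Theorem 1 applies with the pair $(\frac13,\frac12)$. In the expression for $k$, the numerator is at least $\ln(\sqrt\kappa/D)\ge\frac16\ln\kappa$, and the denominator is at most $12\sqrt{\ln\kappa}/D$. So $N\ge\lfloor D\sqrt{\ln\kappa}/72\rfloor$.

For larger $\kappa$, use the example for $\kappa'=e^{D^2/576}$. This is allowed when $\kappa'\ge D^3$. Otherwise $D$ is bounded by an absolute constant, and $N\ge1$ suffices.

(ii) Fix any valid pair. Then $\theta\to0$, and Theorem 1 gives $N\ge(\gamma^3/2-o(1))D\sqrt{\ln\kappa}$. By Lemma 3, $\gamma$ can be arbitrarily close to $1$. Theorem 3 gives the reverse inequality.

(iii) Apply Theorem 2 with $n=\lceil D^2\rceil-1$ and $(y_i^0)^2=D^2/n>1$, and compare with Theorem 3. ∎

We have not determined the leading constant for plain climbs, or the order of $N$ throughout the range $\kappa<D^3$.

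## 5. Some Consequences

**Ellipsoidal Regions.** It is observed in [5] that the balls may be replaced by ellipsoids defined by a fixed metric. A linear change of variables turns these back into balls and preserves the family (1-1). Theorem 5 therefore holds for every metric fixed in advance, with $\kappa$ measured relative to that metric. To escape the lower bound, the metric has to depend on the function.

**Linear Regression.** In the normal linear model with $T$ observations, eliminating the error variance leaves a likelihood proportional to $\mathrm{RSS}^{-T/2}$, where $\mathrm{RSS}$ is the residual sum of squares. Its tails are not Gaussian, but the obstruction persists.

**Corollary.** For every $n<T/2$ there are a regression with $n$ regressors and $T$ observations, and a starting point with twice the minimal $\mathrm{RSS}$, with the following property. Any climb with memory on $\mathrm{RSS}^{-T/2}$ whose evaluation points are no worse than the start needs at least $n$ steps to bring $\mathrm{RSS}$ within a factor $1+2/T$ of its minimum.

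**Proof.** Take $A$ from Theorem 2, with $(y_i^0)^2=T/(2n)>1$. Choose regressors with cross-product matrix $A$, and a least-squares residual of squared length $T/2$. If $x$ is the deviation of the coefficients from their least-squares values, then $\mathrm{RSS}=T/2+x'Ax$. The target set is the cap.

The gradient of the likelihood is a multiple of $g=Ax$, and its Hessian is a positive multiple of $c\,gg'-A$, where $c=(T+2)/\mathrm{RSS}$. At the evaluation points $\mathrm{RSS}\le T$, so $c>1$. The proof of Lemma 1 shows that admissible directions outside the cap have the form (3-2), with $c\,\delta_x(p)\le1$. They are therefore admissible for (1-1) as well, and Theorem 2 applies. ∎

## APPENDIX

We prove Lemma 3. By rescaling $\xi$ we may take $P=1$. For $\rho$ as in (3-5), put

$$G(\omega)=\frac{V(\omega^2)}{\prod_j(1-iq_j\omega)^2}.$$

Then $|G(\omega)|=|\rho(\omega^2)|$ for real $\omega$, and $G(0)=1$.

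List each $q_j$ twice, as $\tau_1,\dots,\tau_{2m}$. The proper rational functions with denominator $\prod_l(1-i\tau_l\omega)$ have the classical Takenaka–Malmquist orthonormal basis in $L^2(\mathbb R)$,

$$e_l(\omega)=\frac{\sqrt{\tau_l/\pi}}{1-i\tau_l\omega}\prod_{j<l}\frac{1+i\tau_j\omega}{1-i\tau_j\omega}.$$

(For $l>j$, the product $e_l\overline{e_j}$ extends analytically to the upper half-plane and is $O(|\omega|^{-2})$, so its integral vanishes.) Expanding $G$ in this basis gives, for real $\omega$,

$$|G(\omega)|^2\le\|G\|^2\sum_l|e_l(\omega)|^2\le\frac2\pi\|G\|^2.\tag{A-1}$$

Hence $\|G\|^2\ge\pi/2$, and at most half of $\|G\|^2$ comes from $|\omega|\le\pi/8$. Since $(\pi/8)^2>1/9$,

$$\int_{1/9}^\infty\rho^2\,d\xi\ge\int_{|\omega|>\pi/8}|\omega|\,|G|^2\,d\omega\ge\frac\pi{16}\|G\|^2\ge\frac{\pi^2}{32}>\frac14.\tag{A-2}$$

Thus $(\frac13,\frac12)$ is valid.

Now suppose that some $\gamma\in(0,1)$ belongs to no valid pair. Then there are $\varepsilon_n\to0$ and functions $\rho_n$ of the form (3-5), with all $q_j\le\varepsilon_n$ and $\sum q_j\le1$, such that

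$$\int_{\varepsilon_n^2}^\infty\rho_n^2\,d\xi<\gamma^2.$$

By (A-2), $\|G_n\|^2\le16/\pi$, and so (A-1) gives $|G_n|\le2$ on the real line. The maximum principle extends this bound to the upper half-plane.

Pass to a subsequence along which $\sum q_j\to\sigma\le1$. Since $\sum q_j^2\le\varepsilon_n$, the product in

$$\rho_n(\omega^2)=G_n(\omega)\prod_j\frac{1-iq_j\omega}{1+iq_j\omega}$$

converges locally uniformly to $e^{-2i\sigma\omega}$. The functions $\rho_n(\omega^2)$ are even, and are holomorphic for $|\omega|<1/\varepsilon_n$. By Montel's theorem, a further subsequence converges to an even entire function $L$ with

$$L(0)=1,\qquad|L(\omega)|\le2e^{2|\operatorname{Im}\omega|}.$$

By Fatou's lemma, $\int_0^\infty L(\sqrt\xi)^2\,d\xi\le\gamma^2$.

Because $L$ is even, $f(u)=L\big(\sqrt{u_1^2+u_2^2}\big)$ is entire on $\mathbb C^2$. The inequality $\big|\operatorname{Im}\sqrt{u_1^2+u_2^2}\big|\le\|\operatorname{Im}u\|$ gives $|f(u)|\le2e^{2\|\operatorname{Im}u\|}$. Polar coordinates give $\int_{\mathbb R^2}f^2\le\pi\gamma^2$.

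The Paley–Wiener theorem [13, Chapter III] says that an entire function with this growth, square integrable on $\mathbb R^2$, has Fourier transform supported in the disc of radius $2$. The disc has area $4\pi$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity now give

$$1=f(0)^2\le\frac{4\pi}{(2\pi)^2}\int_{\mathbb R^2}f^2\le\gamma^2,$$

a contradiction. ∎
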